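# Sharp Limits for Gibbs-Augmented Distillation with Fitted Conditionals

Claude

*Autonomous unpublished manuscript*

## Abstract

FAST-DAD enlarges a distillation set by fitting the conditional law of each table column by pseudolikelihood and running Gibbs chains from the same rows. We determine how much this can increase the student's excess risk. The setting is a correctly specified exponential family on a finite set, a constant student under squared loss, unlimited chains, and a sample size tending to infinity. One Gibbs round over $d$ independent fair bits can multiply the excess risk by $(d-1)/4$.

We then consider every fitting rule that does not see the teacher and reads probability ratios only within Hamming distance $r$ of the data. For one round and $r\ll\sqrt d$, the best worst-case factor is $(1+o(1))\,d/(4r^2)$. For $k$ random-scan steps it is $(0.1018\ldots+o(1))\,k/r^2$ when $r\ll\sqrt k$, and $1+e^{-(2+o(1))r^2/k}$ when $\sqrt k\ll r\ll k$. It equals $1$ exactly when $r\ge k$.

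## 1 Introduction

Distillation replaces an expensive teacher with a cheap student trained to imitate it [1]. On tabular data, the rows available for this are scarce. Fakoor et al. [2] proposed FAST-DAD to manufacture more. It fits every single-column conditional by pseudolikelihood, starts Gibbs chains at the training rows, and lets the teacher label their endpoints. Its main variant uses one *round*, which resamples every column once in random order.

**Motivation.** Theorem 2 of [2] bounds the student's generalization gap by a term of order $n^{-1/2}$ plus the total-variation drift of the sampler. It treats the sampler as given. When the sampler is estimated from the same $n$ rows, its error is also of order $n^{-1/2}$, even in a correct one-parameter model. Whether augmentation helps then depends on constants that the bound does not track. We compute their worst-case values, first for pseudolikelihood and then for the best local replacement.

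We prove the following.

1. With pseudolikelihood, $t$ rounds on $d\ge4$ columns multiply the excess risk by $\Theta(td)$ in the worst case. For one round the factor is $(1+o(1))d/4$.
2. Shorter chains need not be safer. In an explicit example, one round is worse than no augmentation and worse than every larger number of rounds.
3. We give a lower bound for all estimators of radius $r$, with no assumption of linearity or unbiasedness. A signed combination of contrastive divergence equations matches its leading constant for small $r$.
4. For $k$ random-scan steps, radius of order $\sqrt k$ is necessary and sufficient for bounded harm. Radius $k$ is necessary and sufficient for no harm.

These are worst-case, large-sample statements in the setting of Section 3. They limit the guarantees available for the method and do not dispute its performance on the benchmarks of [2].

## 2 Related Work

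Chen et al. [3] show that averaging over exact invariances reduces variance. Huang et al. [4] show that augmentation can increase it. Their transformations are not fitted to the sample. Wang and Robins [5] study how an inefficient preliminary estimator affects multiple imputation, and our Lemma 1 is an expansion of the same kind. The closest analysis of the sampler is by Koehler, Lee and Vuong [6]. They bound the total-variation error of data-initialized chains with learned transitions, with a perturbation term that grows as the square root of the running time.

The efficiency of pseudolikelihood is a classical subject [7, 8]. Koehler, Heckett and Risteski [9] and Li et al. [10] bound the error of masked objectives through functional inequalities. Contrastive divergence [11] with one random-scan step is pseudolikelihood [12]. Glaser et al. [13] show that with longer chains it comes within a factor four of the Cramér–Rao bound, under a restricted spectral gap. These works analyze particular estimators of the parameter. Our bounds concern the student, need no mixing assumption, and cover every estimator of a given radius. Section 4.2 shows that even an efficient estimator can harm the student.

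Our notion of locality is modeled on local scoring rules [14]. The proofs borrow the symmetrization and Markov-inequality argument of Nisan and Szegedy [15], the Chebyshev expansion of a power [16, 17], and the integration by parts behind the van Trees inequality [18]. The examples mix extreme eigenvectors, as in the equality case of the Kantorovich inequality.

## 3 From Fitted Conditionals to Student Error

Rows $x=(x^1,\dots,x^d)$ lie in a finite subset $\mathcal X$ of a product of $d$ alphabets. The model is
$$p_\vartheta(x)\propto p_0(x)\,e^{\vartheta\cdot s(x)},\qquad \vartheta\in\Theta=\{\vartheta\in\mathbb R^b:|\vartheta|\le1\},$$
with $p_0>0$ on $\mathcal X$. We observe independent rows $x_1,\dots,x_n$ from $p=p_\theta$, where $|\theta|\le1/2$. Write $P$ and $P_n$ for population and empirical means. Norms and inner products of functions are in $L^2(p)$.

**Samplers.** Let $E_i$ be conditional expectation given $x^{-i}$, which is an orthogonal projection. Put $L=I-\frac1d\sum_iE_i$, so $0\preceq L\preceq I$. We consider two schedules with transition operator $K$.

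- *$k$ steps*, each at a uniformly random column: $K=(I-L)^k$.
- *$t$ rounds*: $K=R^t$, where $R$ averages $E_{i_1}\cdots E_{i_d}$ over all orderings of the columns.

A subscript $\vartheta$ means that the conditionals of $p_\vartheta$ are used.

**Inflation.** Fix a teacher $f:\mathcal X\to\mathbb R$. A constant student $g$ has excess distillation risk $(g-Pf)^2$ under squared loss. Without augmentation, $g=P_nf$ and the expected excess is $\operatorname{Var}(f)/n$. With an estimate $\hat\theta\in\Theta$ and unlimited chains from each row, the student is $\hat g=P_nK_{\hat\theta}f$. Define the *inflation*
$$\Lambda_n=\frac{n\,\mathbb E(\hat g-Pf)^2}{\operatorname{Var}(f)} .$$
Exact conditionals give $\Lambda_n\le1$, because $K$ is a contraction that preserves means.

Let $\mathcal I_B$ be the set of instances $(\mathcal X,p_0,s,\theta,f)$ with
$$b,\ \max|s|,\ \max|f|\le B,\qquad \operatorname{Var}(f)\ge1/B,\qquad P[s(Ls)^\top]\succeq I/B .$$
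The size of $\mathcal X$ is unrestricted. The number of columns is fixed for rounds and unrestricted for steps.

**Filtered estimators.** Call a polynomial $\omega$ a *filter* if $\omega(0)=0$ and $c\lambda\le\omega(\lambda)\le1$ on $[0,1]$ for some $c>0$. Let $\tilde\theta$ maximize the pseudolikelihood over $\Theta$. Define $\hat\theta_\omega$ by one Newton step from $\tilde\theta$ for the equation
$$P_n\,\omega(L_\vartheta)s=0 .$$
Keep $\tilde\theta$ if the step is undefined or leaves $\Theta$. For $\omega(\lambda)=\lambda$ this is already the pseudolikelihood equation, and we skip the step. The filter $1-(1-\lambda)^r$ gives $r$-step contrastive divergence.

**Lemma 1 (Error Expansion).** *Fix $B$, a schedule and a filter. Put $G=\omega(L)$, $H=P[s(Gs)^\top]$ and*
$$Af=Kf+(Gs)^\top H^{-1}\langle s,(I-K)f\rangle. \tag{1}$$
*With $\hat\theta=\hat\theta_\omega$, we have $n\,\mathbb E(\hat g-Pf)^2\to\|A(f-Pf)\|^2$ uniformly on $\mathcal I_B$.*

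*Proof.* Constants depend only on $B$, $\omega$ and the number of updates. The log-probability of one update has bounded first and second derivatives in $\vartheta$. Hence so do $K_\vartheta f$, $L_\vartheta s$ and $\psi_\vartheta=\omega(L_\vartheta)s$. Let $W$ be the largest value of $|(P_n-P)u|$, as $u$ ranges over the coordinates of these functions and of their first derivatives at $\theta$. Hoeffding's inequality gives $\Pr(W>\varepsilon)\le Ce^{-n\varepsilon^2/C}$.

Differentiating the identities $P_\vartheta K_\vartheta f=P_\vartheta f$ and $P_\vartheta\psi_\vartheta=0$ at $\theta$ gives
$$P\,\partial(K_\vartheta f)=\langle s,(I-K)f\rangle,\qquad P\,\partial\psi_\vartheta=-H,$$
where $H\succeq cI/B$.

Suppose $W$ is below a small constant. The normalized log-pseudolikelihood has gradient $P_nL_\vartheta s$ and Hessian $-P_n\frac1d\sum_i\operatorname{Cov}_\vartheta(s\mid x^{-i})$. At $\theta$ this Hessian is at most $-I/(2B)$. Conditional probabilities, and hence these covariances, change by bounded factors across $\Theta$. So the objective is uniformly strongly concave and $|\tilde\theta-\theta|\le CW$. In particular $\tilde\theta$ is interior. Taylor's theorem gives
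$$\hat\theta_\omega-\theta=H^{-1}P_nGs+O(W^2),\qquad \hat g-Pf=(P_n-P)Af+O(W^2).$$
The remaining event has exponentially small probability, the error is always bounded, and $\mathbb EW^4=O(n^{-2})$. ∎

Functions in $\ker L=\ker G$ are fixed by every $E_i$, so the range of $I-K$ is orthogonal to them. Inverses below are taken on $(\ker L)^\perp$. Set
$$c_*=\max_{z>0}\frac{(1-e^{-z})^2}{4z}=0.1018\ldots,$$
and let $z_*$ be the maximizer.

**Lemma 2 (Norm Bounds).** *For every $f$,*
$$\|Af\|\le\|f\|+\tfrac12\|G^{-1/2}(I-K)f\|, \tag{2}$$
$$\|Af\|^2\le\|f\|^2+\|G^{-1/2}(I-K-G)f\|^2. \tag{3}$$
*Moreover $\|L^{-1/2}(I-K)\|^2\le h$, where $h=td$ for $t$ rounds and $h=(4c_*+o(1))k$ for $k$ steps.*

*Proof.* Let $v=G^{-1/2}(I-K)f$, and let $\Pi$ project onto the span of the coordinates of $G^{1/2}s$. The last term of (1) is $G^{1/2}\Pi v$, so
$$Af=f-G^{1/2}(I-\Pi)v=\tfrac12(I+K)f+\tfrac12G^{1/2}(2\Pi-I)v .$$
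Since $2\Pi-I$ is an isometry and $G\preceq I$, this gives (2). With $w=(I-\Pi)v$ and $u=(I-\Pi)G^{1/2}f$, it also gives
$$\|Af\|^2\le\|f\|^2-2\langle u,w\rangle+\|w\|^2\le\|f\|^2+\|w-u\|^2,$$
which implies (3).

For steps, take $h=\sup_{0<\lambda\le1}(1-(1-\lambda)^k)^2/\lambda$ and substitute $\lambda=z/k$. After division by $k$, the function is at most $\min(z,1/z)$ and converges locally uniformly to $(1-e^{-z})^2/z$.

For rounds, fix the sequence $i_1,\dots,i_{td}$ of updated columns. Put $f_{td}=f$ and $f_{j-1}=E_{i_j}f_j$. Pythagoras gives $\sum_j\|f_j-f_{j-1}\|^2\le\|f\|^2$. So for every $u$,
$$\langle u,f-f_0\rangle=\sum_j\langle(I-E_{i_j})u,\,f_j-f_{j-1}\rangle\le\sqrt{td\,\langle u,Lu\rangle}\;\|f\| .$$
Average over the sequence and take $u=L^{-1}(I-K)f$. ∎

## 4 Limits of Augmentation via Local Fitting

### 4.1 Fitting by Maximum Pseudolikelihood

**Theorem 3 (Cost of Pseudolikelihood).** *Fit by pseudolikelihood and run $t\ge1$ rounds. Every instance in $\bigcup_B\mathcal I_B$ satisfies*
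$$\lim_n\Lambda_n\le\big(1+\tfrac12\sqrt{td}\big)^2 .$$
*For $d\ge4$, each of the following holds for some one-parameter instance on $\{\pm1\}^d$.*

*(a) The law $p$ is uniform and $\lim\Lambda_n=(d-1)/4$ for every $t\ge1$.*

*(b) For a given $t$, $\lim\Lambda_n\ge t(d-2)/11$.*

*(c) For a given $\rho\in(0,1)$, $\lim\Lambda_n=C\rho^{2t}$ for every $t\ge1$, where $C\ge(d+3)/18$ does not depend on $t$.*

The upper bound follows from Lemmas 1 and 2 with $G=L$. Section 5 gives the instances. In (c), no augmentation has inflation $1$, one round has inflation of order $d$, and long chains have inflation tending to $0$.

### 4.2 Fitting from a Larger Neighborhood

An estimator has *radius $r\ge1$* if it is a possibly randomized function of $\mathcal X$, $p_0$, the rows, and the differences
$$s(y)-s(x_i),\qquad y\in\mathcal X\text{ within Hamming distance }r\text{ of }x_i .$$
Equivalently, it knows the ratios $p_\vartheta(y)/p_\vartheta(x_i)$ for these $y$ and all $\vartheta$. It may know $B$ and the schedule, and its computation is unrestricted. As in FAST-DAD, it does not see the teacher.

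Pseudolikelihood has radius one. Objectives that mask at most $r$ columns have radius $r$, and so does $\hat\theta_\omega$ when $\deg\omega\le r$. The best inflation that such an estimator can guarantee is
$$\kappa=\sup_B\ \limsup_{n\to\infty}\ \inf_{\hat\theta\text{ of radius }r}\ \sup_{\mathcal I_B}\ \Lambda_n .$$
We write $\kappa_{\rm round}(d,r)$ for one round and $\kappa_{\rm steps}(k,r)$ for $k$ steps. The worst instance may depend on $n$. This is necessary, since a large sample from a fixed $\mathcal X$ contains every row.

**Theorem 4 (Cost of Any Local Rule).** *Let $J$ be half the absolute value of a sum of $2k$ independent fair signs.*

*(a) As $r^2/d\to0$ and $r^2/k\to0$, respectively,*
$$\kappa_{\rm round}(d,r)=(1+o(1))\frac d{4r^2},\qquad \kappa_{\rm steps}(k,r)=(c_*+o(1))\frac k{r^2}.$$

*(b) We have*
$$\Big(\frac{\Pr(J>r)}{4e}\Big)^2\le\kappa_{\rm steps}(k,r)-1\le128\Big(1+\frac{r^2}k\Big)^2e^{-2r^2/k},$$
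*where the upper bound requires $r^2\ge5k$. Hence $\kappa_{\rm steps}-1=e^{-(2+o(1))r^2/k}$ when $r^2/k\to\infty$ and $r/k\to0$.*

*(c) $\kappa_{\rm steps}(k,r)=1$ if and only if $r\ge k$.*

The proof is in Appendix A. Taking $r=1$ in (a) and comparing with Lemma 2 shows that pseudolikelihood is optimal among radius-one rules to leading order. No change of loss or regularizer improves the constant $d/4$ within that class.

**Relation to efficiency.** Parts (b) and (c) reflect a mismatch between estimator and sampler. Take $b=1$, center $s$, and let $f=s$. Suppose $\hat\theta-\theta=P_n\psi+o_P(n^{-1/2})$ with $P\psi=0$ and $\langle\psi,s\rangle=1$, as for any regular asymptotically linear estimator. Put $a=\langle s,(I-K)s\rangle$.

The expansion in Lemma 1 shows that $\hat g$ has influence function $Ks+a\psi$. Its inner product with $s$ is $\|s\|^2$, so the asymptotic variance is
$$\|s\|^2+\|a\psi-(I-K)s\|^2 .$$
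Harm is avoided only if $\hat\theta$ agrees to first order with contrastive divergence for the kernel $K$ itself. Maximum likelihood has $\psi=s/\|s\|^2$, and it fails this test unless $s$ is an eigenfunction of $K$.

### 4.3 Training the Student on Pooled Rows

In practice the student sees the $n$ real rows and $m$ synthetic ones. Suppose the teacher labels all of them and each real row starts equally many chains. Put $w=m/(n+m)$. Given the data and $\hat\theta$, the pooled student has mean $(1-w)P_nf+w\hat g$. By Jensen's and the triangle inequality, its inflation is at least
$$\big(w\sqrt{\Lambda_n}-(1-w)\big)_+^2 .$$
At the ratio $m=10n$ used in [2], the lower bounds that grow with $d$ or $k$ therefore keep a fraction $(10/11)^2$ of their leading term.

## 5 Examples

**Setup.** We prove Theorem 3(a)–(c), with $\theta=0$ throughout. Under $p_0$, let $x^1,x^2$ be fair signs with correlation $\beta\in[0,1)$. Let the other columns be independent fair signs. The functions
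$$u=\frac{x^1+x^2}{\sqrt{2+2\beta}},\qquad x^3,\qquad\chi=x^3x^4\cdots x^d$$
are orthonormal. Since $E_1x^1=\beta x^2$ and $E_2x^2=\beta x^1$, they are eigenfunctions of $L$ and $R$:

| Function | Eigenvalue of $L$ | Eigenvalue of $R$ |
|---|---|---|
| $u$ | $(1-\beta)/d$ | $\rho=\beta(1+\beta)/2$ |
| $x^3$ | $1/d$ | $0$ |
| $\chi$ | $(d-2)/d$ | $0$ |

**Linear growth.** Take $f=u$ and $s=u+\eta\chi$ with $\eta^2=(1-\beta)/(d-2)$. Then $Ls/H=u/2+\chi/(2\eta)$, and (1) gives
$$\lim\Lambda_n=\frac{(1+\rho^t)^2}4+\frac{(1-\rho^t)^2(d-2)}{4(1-\beta)} .$$
Setting $\beta=0$ proves (a). Setting $\beta=1-1/t$ gives $\rho^t\le\beta^t\le1/e$, which proves (b). The small interaction $\eta\chi$ contributes little variance to $s$, but it dominates the noise in the pseudolikelihood score.

**One round is the worst choice.** Take $f=u-x^3$ and $s=u+x^3+\chi/\sqrt{d-2}$. Then $H=(3-\beta)/d$ and $\langle s,(I-R^t)f\rangle=-\rho^t$. Hence
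$$Af=\rho^t\,\frac{2u-x^3-\sqrt{d-2}\,\chi}{3-\beta},\qquad \lim\Lambda_n=\frac{d+3}{2(3-\beta)^2}\,\rho^{2t}.$$
This proves (c). For $\beta=4/5$ and $d\ge16$, one round is the worst choice among all $t\ge0$.

## 6 Discussion

Starting a chain at the data removes burn-in, but every update repeats the same error in the fitted conditionals. In the worst case this costs a factor proportional to the number of updates. Looking distance $r$ from the data while fitting divides that cost by about $r^2$, until $r$ reaches the square root of the chain length.

Three limitations remain. The upper bounds assume a correct exponential family and exact evaluation of the filters, which may take time exponential in $r$. The hard instances of Theorem 4, unlike those of Theorem 3, have reducible Gibbs samplers. Finally, for two or more rounds we have determined the order of the pseudolikelihood cost but not its constant.

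## Appendix A: Proof of Theorem 4

### A.1 Upper Bounds

Write $\lambda=\sin^2\phi$ with $0\le\phi\le\pi/2$. For an integer $j\ge1$, $\sin^2(j\phi)$ is a polynomial of degree $j$ in $\lambda$. It is at most $\min(1,j^2\lambda)$.

**Small radius.** For $0<\varepsilon\le1/4$, use the filter
$$\omega=(1-\varepsilon)\sin^2(r\phi)+\varepsilon\bar\omega,\qquad \bar\omega=\frac1r\sum_{j=1}^r\sin^2(j\phi).$$
There are three ranges.

- If $r\phi\le\sqrt\varepsilon$, then $\sin z\ge z-z^3/6$ gives $\omega\ge(1-2\varepsilon)r^2\lambda$.
- If $\sqrt\varepsilon<r\phi\le\pi/2$, then $\sin(j\phi)\ge2j\phi/\pi$ gives $\bar\omega\ge\varepsilon/8$.
- If $r\phi>\pi/2$, then $\sum_{j=1}^r\cos(2j\phi)\le1/(2\sin\phi)\le r/2$ gives $\bar\omega\ge1/4$.

Thus $1/\omega\le1/((1-2\varepsilon)r^2\lambda)+8/\varepsilon^2$. Since $\|I-K\|\le2$, Lemmas 1 and 2 give
$$\sqrt\kappa\le1+\frac12\Big(\frac h{(1-2\varepsilon)r^2}+\frac{32}{\varepsilon^2}\Big)^{1/2}.$$
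Let $h/r^2\to\infty$ and then $\varepsilon\to0$. This proves the upper bounds in (a).

**Large radius.** The identity $\cos^{2k}\phi=\mathbb E\cos(2J\phi)$ gives
$$m(\lambda):=1-(1-\lambda)^k=2\,\mathbb E\sin^2(J\phi).$$
Take $\omega=2\,\mathbb E[\sin^2(J\phi);\,J\le r]$. It is a filter because $2\Pr(J=1)\lambda\le\omega\le m$. By (3),
$$\kappa_{\rm steps}\le1+\sup_{0<\lambda\le1}(m-\omega)^2/\omega .$$
If $r\ge k$, then $\omega=m$ and $\kappa_{\rm steps}\le1$.

Now let $r^2\ge5k$ and $\tau=\mathbb E[J^2;\,J>r]/k$, so that $\Pr(J>r)\le\tau$. Integrating Hoeffding's bound $\Pr(J>z)\le2e^{-z^2/k}$ gives
$$\tau\le2(1+r^2/k)\,e^{-r^2/k}\le1/8 .$$
Since $m\ge\frac12\min(1,k\lambda)$, we have $0\le m-\omega\le2\tau\min(1,k\lambda)\le4\tau m$. Hence $\omega\ge m/2$ and $(m-\omega)^2/\omega\le32\tau^2$. This is the upper bound in (b).

### A.2 A Lower Bound for Every Estimator

Let $\mathcal P_r$ be the polynomials of degree at most $r$ that vanish at $0$. Take $\ell\ge1$ and $d=\ell+r+1$. For $1\le j\le\ell$, put $m_j=1-(1-j/d)^k$ for steps and $m_j=1$ for one round.

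**Lemma 5 (Reduction to Polynomials).** *For every probability vector $\nu$ on $\{1,\dots,\ell\}$,*
$$\kappa\ge1+\min\Big\{\sum_j\nu_j(\omega(j)-m_j)^2:\ \omega\in\mathcal P_r,\ \ \sum_j\nu_j\omega(j)=\sum_j\nu_jm_j\Big\}.$$

*Proof.* **Step 1: the instances.** Index $\mathbb R^N$, $N=2^\ell-1$, by the nonempty sets $S\subseteq[\ell]$. Define
$$\sigma_S=\Big(\nu_{|S|}\Big/\tbinom{\ell}{|S|}\Big)^{1/2},\qquad\sigma'_S=(1-m_{|S|})\sigma_S .$$
Then $|\sigma|=1$ and $a:=1-\sigma\cdot\sigma'=\sum_j\nu_jm_j>0$. Let $\gamma$ be uniform on the sphere of radius $\sqrt N$. It has identity covariance.

A row consists of an identifier $z\in[Q]$, repeated in $r+1$ columns, and bits $x\in\{\pm1\}^\ell$. Let $p_0$ be uniform on these rows. Draw $c_1,\dots,c_Q$ independently from $\gamma$. For a small $\delta>0$, set
$$f(z,x)=\sum_S\sigma_S\,c_{z,S}\prod_{i\in S}x^i,\qquad s=\delta f .$$
Draw $\theta$ from the density $q(\theta)=2\cos^2(\pi\theta)$ on $[-\frac12,\frac12]$. Constants in $O(\cdot)$ below do not depend on $\delta$, $n$, $Q$ or the estimator.

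For a row $(z,x)$, put $\xi_S=c_{z,S}\prod_{i\in S}x^i$, so that $f(z,x)=\sigma\cdot\xi$. Flipping the bits in a set $U$ changes $f$ by $v_U\cdot\xi$, where
$$(v_U)_S=\sigma_S\big((-1)^{|S\cap U|}-1\big).$$
Let $V=\operatorname{span}\{v_U:|U|\le r\}$, with orthogonal projection $\Pi$.

The identifier cannot change within distance $r$. So beyond the row itself, the estimator sees only $\Pi\xi$. A Gibbs update cannot change the identifier either. Hence $K_\vartheta f(z,x)=F(\delta\vartheta,\xi)$ for a fixed smooth function $F$, with $F(0,\xi)=\sigma'\cdot\xi$.

**Step 2: many identifiers.** Fix $n$ and let $Q\to\infty$. Consider the reference law under which the $n$ rows are uniform and independent of the $c_z$. Their identifiers are distinct with probability tending to one. On that event, $\xi_1,\dots,\xi_n$ are independent draws from $\gamma$, independent of the rows.

Given $\theta$, the true law has density $\prod_i\big(e^{\delta\theta\sigma\cdot\xi_i}/Z_Q(\theta)\big)$ with respect to the reference law. Here $Z_Q(\theta)$ is the average of $e^{\delta\theta f}$ over $\mathcal X$. It is bounded above and away from zero. By the law of large numbers it converges to $\int e^{\delta\theta\sigma\cdot\xi}d\gamma$, uniformly in $\theta$.

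Therefore, up to vanishing total variation, the rows are uninformative noise and the $\xi_i$ are independent draws from $\gamma_\theta\propto e^{\delta\theta\sigma\cdot\xi}\gamma$. The law of large numbers also gives, uniformly in $\theta$,
$$Pf\to\mu(\theta):=\mathbb E_\theta[\sigma\cdot\xi],\qquad\operatorname{Var}(f)\to1+O(\delta),\qquad\langle s,Ls\rangle\to\delta^2\Big(\sum_j\frac{j\nu_j}d+O(\delta)\Big).$$
For each small $\delta$ there is thus a $B$ such that the instance lies in $\mathcal I_B$ with probability tending to one.

The loss is bounded, so it suffices to bound the Bayes risk in this limiting experiment. There, $\hat\theta\in[-1,1]$ is a randomized function of $\Pi\xi_1,\dots,\Pi\xi_n$, and $\hat g=\frac1n\sum_iF(\delta\hat\theta,\xi_i)$. Write $\|\cdot\|_2$ for the $L^2$ norm over the prior and the data.

**Step 3: linearization.** Stationarity gives $\mathbb E_\theta F(\delta\theta,\xi)=\mu(\theta)$. Differentiating at zero gives $\mathbb E_0\,\partial_1F(0,\xi)=a$. By smoothness and Hoeffding's inequality, outside an event of probability exponentially small in $n$,
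$$\frac1n\sum_i\partial_1F(\tau,\xi_i)=a+O(\delta)\quad\text{for all }|\tau|\le\delta .$$

Put $\Delta=\delta(\hat\theta-\theta)$ and $Y=\frac1n\sum_iF(\delta\theta,\xi_i)-\mu(\theta)$. Outside that event, $\hat g-\mu=Y+(a+O(\delta))\Delta$. Since $\|Y\|_2=O(n^{-1/2})$, we get $\|\Delta\|_2=O(\|\hat g-\mu\|_2+n^{-1/2})$ for large $n$. Consequently
$$\|Y+a\Delta\|_2\le(1+O(\delta))\,\|\hat g-\mu\|_2+O(\delta)\,n^{-1/2}. \tag{4}$$

**Step 4: a test variable.** Let $y$ be the shortest vector in $\sigma'+V$ with $y\cdot\sigma=1$. Such vectors exist because $\sigma\cdot v_{\{1\}}<0$. Minimality gives $\Pi y=\alpha\Pi\sigma$ for some scalar $\alpha$. Since $y-\sigma'\in V$,
$$|y|^2=y\cdot\sigma'+\alpha\,\sigma\cdot(y-\sigma')=y\cdot\sigma'+\alpha a. \tag{5}$$
Define
$$\zeta_\theta(\xi)=\alpha\big(\mathbb E_\theta[\sigma\cdot\xi\mid\Pi\xi]-\mu(\theta)\big)+\big(y\cdot\xi-\mathbb E_\theta[y\cdot\xi\mid\Pi\xi]\big),$$
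$$T=\sum_i\zeta_\theta(\xi_i)+\frac{\alpha\,q'(\theta)}{\delta\,q(\theta)} .$$
Reflection in $V$ preserves $\gamma$, so $\mathbb E_0[\xi\mid\Pi\xi]=\Pi\xi$. The density of $\gamma_\theta$ with respect to $\gamma$ is $1+O(\delta)$. Hence $\zeta_\theta(\xi)=y\cdot\xi+O(\delta)$ uniformly.

Both $\zeta_\theta$ and the summands of $Y$ are centered given $\theta$, and $q$ has finite Fisher information. So
$$\mathbb E[YT]=y\cdot\sigma'+O(\delta),\qquad\mathbb ET^2=n\big(|y|^2+O(\delta)\big)+O(\delta^{-2}).$$

The second bracket of $\zeta_\theta$ is centered given $\theta$ and everything the estimator sees. It is therefore uncorrelated with $\Delta$. The rest of $T$ is $\alpha/\delta$ times the $\theta$-derivative of the joint log-density of $(\theta,\Pi\xi_1,\dots,\Pi\xi_n)$. Since $q$ vanishes at its endpoints, integration by parts gives $\mathbb E[\Delta T]=\alpha$.

By (5), $\mathbb E[(Y+a\Delta)T]=|y|^2+O(\delta)$. Cauchy–Schwarz and (4) now give
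$$n\|\hat g-\mu\|_2^2\ge|y|^2-O(\delta)$$
for all large $n$, uniformly over estimators. Letting $\delta\to0$ yields $\kappa\ge|y|^2$.

**Step 5: symmetrization.** Permutations of the bits preserve $\sigma$, $\sigma'$ and $V$, so they fix the unique minimizer $y$. The average of $(-1)^{|S\cap U|}$ over all $U$ of a given size is a normalized Krawtchouk polynomial in $|S|$. It has degree $|U|$ and equals $1$ at zero. Averaging $y-\sigma'\in V$ over permutations therefore gives
$$y_S=\sigma_S\big(1-m_{|S|}+\omega(|S|)\big)\quad\text{for some }\omega\in\mathcal P_r .$$
The condition $y\cdot\sigma=1$ is the constraint in the lemma. Finally,
$$|y|^2=1+|y-\sigma|^2=1+\sum_j\nu_j(\omega(j)-m_j)^2. \qquad∎$$

### A.3 Choosing the Weights

**Small radius.** Suppose $\ell>r^2$ and let
$$\eta=\max\{\omega(1):\ \omega\in\mathcal P_r,\ \ 0\le\omega(j)\le1\text{ for }j=1,\dots,\ell\}.$$
Markov's inequality says that a polynomial of degree at most $r$ on $[0,\ell]$ has $|\omega'|\le(r^2/\ell)(\max\omega-\min\omega)$. For a feasible $\omega$, put $M=\max_{[0,\ell]}|\omega'|$. Every point is within $1/2$ of an integer, so $\max\omega-\min\omega\le1+M$. Hence $M\le r^2(1+M)/\ell$. Since $\omega(1)\le M$,
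$$\eta\le\frac{r^2}{\ell-r^2}.$$

Linear programming duality gives $w\in\mathbb R^\ell$ with $\sum_jw_j^+\le\eta$ and $\omega(1)=\sum_jw_j\omega(j)$ for all $\omega\in\mathcal P_r$. Put $C=1+\sum_j|w_j|$ and $\nu_j=(\mathbf 1_{j=1}+|w_j|)/C$. For every $\omega\in\mathcal P_r$, Cauchy–Schwarz gives
$$\sum_j\nu_j\omega(j)=\frac2C\sum_jw_j^+\omega(j)\le2\sqrt\eta\,\Big(\sum_j\nu_j\omega(j)^2\Big)^{1/2}.$$
Under the constraint of Lemma 5, the left side is at least $m_1$. Since $0\le m_j\le1$, the triangle inequality yields
$$\kappa\ge1+\Big(\frac{m_1\sqrt{\ell-r^2}}{2r}-1\Big)_+^2 .$$
For one round, $m_1=1$ and $\ell=d-r-1$. For steps, choose $d=\lceil k/z_*\rceil$, so that $m_1\to1-e^{-z_*}$. These give the lower bounds in (a).

**Large radius.** Fix $r<k$ and let $\varepsilon_\ell=\min_{\omega\in\mathcal P_r}\max_j|\omega(j)-m_j|$. This is positive for $\ell\ge k$. Duality gives $w$ with $\sum_j|w_j|=1$ and $\sum_jw_j(m_j-\omega(j))=\varepsilon_\ell$ for all $\omega\in\mathcal P_r$. Lemma 5 with $\nu_j=|w_j|$, together with Cauchy–Schwarz, gives $\kappa_{\rm steps}\ge1+\varepsilon_\ell^2$.

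Let $\ell\to\infty$. The points $\lambda=j/d$ become dense in $[0,1]$. The minimizers are bounded on them, so as polynomials in $\lambda$ they have bounded coefficients. By compactness, $\liminf\varepsilon_\ell$ is at least the error of best uniform approximation to $(1-\lambda)^k$ on $[0,1]$ in degree $r$.

Newman and Rivlin [16] prove the following for $n'<N'$. Every polynomial of degree at most $n'$ differs from $z^{N'}$ somewhere on $[-1,1]$ by at least $\Pr(|S_{N'}|>n')/(4e)$, where $S_{N'}$ is a sum of $N'$ independent fair signs. Substituting $\lambda=1-z^2$, $N'=2k$ and $n'=2r$ gives the lower bound in (b). For $r\ge k$, Lemma 5 gives $\kappa_{\rm steps}\ge1$ directly.

The binomial moderate-deviation estimate $\log\Pr(J>r)=-(1+o(1))r^2/k$, valid for $\sqrt k\ll r\ll k$, completes (b). Finally, $\Pr(J>r)>0$ whenever $r<k$, while Section A.1 gives $\kappa_{\rm steps}\le1$ for $r\ge k$. This proves (c). ∎
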